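\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\KL}{\mathrm{KL}}

\title{Modes of Clipped Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping the actions of a unimodal policy can make the policy multimodal.
We ask how many modes can be created in this way.
Suppose any two modes differ, on average over the coordinates, by a fraction $\delta$ of the action range.
We prove that clipped log-concave distributions can concentrate on at most $2^{\lfloor 1/\delta\rfloor}$ such modes, whatever the dimension, scale, and correlations, and that Gaussians attain this number.
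When mass between the modes is allowed, the $n$-th heaviest mode has probability $O(n^{-1-\tau})$, where $\tau$ is of order $\delta/\log(e/\delta)$ and is optimal up to the logarithm.
Unimodality alone imposes no such limit: clipped unimodal densities approximate every distribution on the corners of the action space, and we find the exact degree of concavity at which this becomes possible.
Our bounds also cover tanh-squashed policies and mixtures.
\end{abstract}

\section{Introduction}

A policy for continuous control commonly samples a Gaussian vector and then forces it into a box, either by clipping or by squashing each coordinate \citep{Haarnoja2018}.
\citet{Fujita2018} named the law of the clipped action a \emph{clipped distribution} and showed that their clipped action policy gradient (CAPG) is its score-function estimator.
They also observed that such a distribution may have several modes although the sampled distribution has one, which sets it apart from a truncated distribution.
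They left the study of these policy representations to future work.

For a scalar action, the extra modes are the atoms at the two bounds.
For a $d$-dimensional action, there are $2^d$ corners, and trained policies often favor such bang-bang actions \citep{Seyde2021}.
One might hope that correlated or well-shaped noise would let a clipped policy select many distant actions while avoiding everything between them.
Existing limits on the multimodality of transformed Gaussians do not rule this out.
They depend on a Lipschitz constant \citep{Tanielian2020,Salmona2022,Issenhuth2023} and become vacuous at large variances, which is where clipping creates modes.

We give limits that depend only on the relative distance $\delta$ between the modes.
For log-concave noise, the largest number of modes is exactly $2^{\lfloor1/\delta\rfloor}$, and the mode being played can be read from $\lfloor1/\delta\rfloor$ coordinates of the action.
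The masses of any separated sets obey a power law that is uniform in the dimension.
The power law extends to heavy-tailed families, up to a sharp threshold at which every bang-bang policy becomes representable.
It follows that clipping reduces the number of components that a Gaussian mixture needs for $N$ separated modes by at most a factor depending on $\delta$.

\section{Preliminaries}

We fix a state and omit it from the notation.
After rescaling, the action space is $\U=[-1,1]^d$, and its corners are the points of $\{-1,1\}^d$.
The vector may also collect the actions of several time steps, if they are sampled together.
A policy samples $u\in\R^d$ and executes $a=\clip(u)$, where $a_i=\max(\min(u_i,1),-1)$.
The law of $a$ is denoted by $\bar\pi$.
Actions are compared by
\[
\rho(a,a')=\frac1{2d}\sum_{i=1}^d|a_i-a_i'|\in[0,1].
\]
For two corners, this is the fraction of coordinates in which they differ.

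A probability measure on $\R^k$ is \emph{log-concave} if it has a density $e^{-V}$ on some affine subspace, where $V$ is convex with values in $(-\infty,\infty]$.
Examples are Gaussians with any covariance, products of Laplace or logistic distributions, and uniform distributions on convex bodies.
We call $\bar\pi$ \emph{clipped log-concave} if the law of $u$ is log-concave.
The letters $C$ and $c$ denote positive absolute constants, and logarithms are natural.

We use two standard facts.
First, log-concavity is preserved by affine maps, weak limits, and conditioning on convex sets, and marginals of log-concave functions are log-concave.
Every log-concave $\mu$ satisfies
\begin{equation}
\mu\big((1-t)A+tB\big)\ge\mu(A)^{1-t}\mu(B)^t
\label{eq:bm}
\end{equation}
for Borel sets $A,B$ and $0<t<1$ \citep{Prekopa1973,Borell1974,Borell1975}.
Second, a log-concave density $f$ on $\R$ or $\R^2$ with zero mean and identity covariance satisfies
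\begin{equation}
f(x)\le Ce^{-c|x|}
\label{eq:envelope}
\end{equation}
\citep{Fresen2013,Kim2016}.

\section{Modes of Clipped Distributions}

Counting local maxima says little about what a policy can do, because shallow maxima are easy to produce.

\begin{lemma}
\label{lem:shallow}
Let $d\ge2$, and let $q$ be a distribution on the corners with $\max q\le\frac d{d-1}\min q$.
Then $q$ is a total variation limit of clipped log-concave distributions.
\end{lemma}

This and all other omitted proofs are given in the appendix.
By the lemma, the $2^d$ corners can be ranked by probability in any order, so half of them can be strict local maxima.
We therefore count modes that are far from each other.

\begin{definition}[separated sets]
Let $0<\delta\le1$.
Borel sets $A_1,\dots,A_N\subset\U$ are $\delta$-separated if $\rho(a,a')\ge\delta$ whenever $a$ and $a'$ belong to sets with different indices.
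We write $A_0$ for the complement of their union, and $p_n=\bar\pi(A_n)$ for $0\le n\le N$.
\end{definition}

The sets can have any shape and need not touch the action bounds.

\subsection{Threshold tests}

We first express $\rho$ in terms of the unclipped action.
Choose $i\in\{1,\dots,d\}$ and $b\in(-1,1)$ uniformly and independently.
Because $u_i>b$ if and only if $\clip(u)_i>b$,
\begin{equation}
\rho(\clip(u),\clip(u'))=\Pr\big[\I_{u_i>b}\ne\I_{u'_i>b}\big].
\label{eq:cut}
\end{equation}
This is the only property of clipping that our upper bounds use.

\begin{definition}[configuration]
A $\delta$-configuration consists of a log-concave measure $\mu$ on $\R^k$, a measurable family of affine functions $\ell_\omega:\R^k\to\R$ indexed by a probability space $(\Omega,\lambda)$, and Borel sets $A_1,\dots,A_N\subset\R^k$ such that the pseudometric
\[
\rho_\lambda(x,y)=\lambda\{\omega:\I_{\ell_\omega(x)>0}\ne\I_{\ell_\omega(y)>0}\}
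\]
is at least $\delta$ between sets with different indices.
We call the $\ell_\omega$ tests, define $A_0$ as before, and write $p_n=\mu(A_n)$.
\end{definition}

By \eqref{eq:cut}, the preimages of $\delta$-separated sets form a $\delta$-configuration.
Conditioning $\mu$ on a convex set gives another $\delta$-configuration.

Let $\|\cdot\|$ be the norm of $L^2(\mu)$.
We may always assume $\|\ell_\omega\|=1$: restrict everything to the affine hull of the support of $\mu$, replace a test that vanishes there by the constant $-1$, and rescale each test.
No outcome $\I_{\ell_\omega(x)>0}$ on the hull is changed.
We measure how close two normalized tests are by
$D(\ell,\ell')=\min(\|\ell-\ell'\|,\|\ell+\ell'\|)$.

\begin{lemma}
\label{lem:slab}
There is an absolute constant $C_0\ge1$ with the following property.
If $\mu$ is log-concave, $\ell,\ell'$ are affine with unit norm, and $s,R,\theta>0$, then
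\begin{align}
\mu(|\ell|\le s)&\le C_0s,\label{eq:one}\\
\mu(|\ell|>R)&\le C_0e^{-R/C_0},\label{eq:tail}\\
\mu(|\ell|\le s,\ |\ell'|\le s)&\le C_0s^2/\theta\qquad\text{if }D(\ell,\ell')\ge\theta.\label{eq:two}
\end{align}
\end{lemma}

Both main proofs move each point $x$ of a mode a small step toward a typical point $y$.
By \eqref{eq:bm}, this increases the mass of the mode.
It changes few tests, because for $0<t\le1/2$,
\begin{equation}
|\ell(x)|>2t|\ell(y)|\quad\Longrightarrow\quad
\ell(x)\text{ and }\ell\big((1-t)x+ty\big)\text{ have the same strict sign.}
\label{eq:step}
\end{equation}

\subsection{Number of modes}

There is a simple way to obtain $2^m$ modes.
Divide the coordinates into $m$ equal blocks, and give all coordinates of block $j$ the value $\sigma Z_j$, where $Z_1,\dots,Z_m$ are independent standard Gaussians.
As $\sigma\to\infty$, the clipped distribution tends to the uniform distribution on $2^m$ corners at mutual distance at least $1/m$.

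The next theorem shows that no log-concave distribution does better.
If there is almost no mass between two modes, then tests of total weight about $\delta$ must switch almost simultaneously.
By \eqref{eq:two}, those tests must nearly coincide, and there is room for only $\lfloor1/\delta\rfloor$ such groups.

\begin{theorem}
\label{thm:count}
Let $\bar\pi$ be clipped log-concave, and let $A_1,\dots,A_N$ be $\delta$-separated with $p_0\le\varepsilon$, where $\varepsilon>0$.
Put
\[
m=\lfloor1/\delta\rfloor,\qquad\gamma=\delta-\frac1{m+1}>0.
\]
Then there are $J\le m$ coordinates $i_1,\dots,i_J$, thresholds $b_1,\dots,b_J$, and a function $F:\{0,1\}^J\to\{1,\dots,N\}$ such that, with $T(a)=(\I_{a_{i_j}>b_j})_{j\le J}$,
\begin{equation}
\Pr_{a\sim\bar\pi}\big[a\notin A_{F(T(a))}\big]\le C\Big(\frac{\varepsilon}{\gamma^3\delta^3}\Big)^{1/5}.
\label{eq:count}
\end{equation}
In particular, the right-hand side bounds the mass outside the $2^m$ heaviest sets.
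The same holds for every $\delta$-configuration, with $T$ given by the outcomes of at most $m$ of its tests.
\end{theorem}

\begin{corollary}
\label{cor:count}
Suppose a weak limit of clipped log-concave distributions is concentrated on $N$ sets that are $\delta$-separated and have positive mass.
Then $N\le2^{\lfloor1/\delta\rfloor}$.
Limits of clipped Gaussians attain this bound whenever $\lfloor1/\delta\rfloor$ divides $d$.
\end{corollary}

\begin{proof}
Replace the sets by their open $\gamma/4$-neighborhoods in $\U$.
These are separated by $\delta-\gamma/2>1/(m+1)$, so $m$ is unchanged.
Along the convergent sequence, $p_0\to0$ and $\liminf p_n>0$ for $1\le n\le N$.
Theorem~\ref{thm:count} gives $N\le2^m$.
The block construction gives equality.
\end{proof}

For example, consider choosing one of three actuators at random, setting it to $1$, and setting the other two to $-1$.
The three actions are $2/3$-separated, so clipped log-concave policies cannot approximate this policy arbitrarily well.
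For truncated log-concave distributions, the corresponding number of modes is one, since their weak limits are log-concave and have convex support.

\subsection{Masses of modes}

Theorem~\ref{thm:count} is informative when little mass lies between the modes.
A policy might instead give up most of its mass in order to cover many modes with the rest.
The following inequality limits this trade-off and makes no assumption on $p_0$.

\begin{theorem}
\label{thm:mass}
There is an absolute constant $0<c_0\le1/2$ such that the following holds with
\[
\tau=\tau(\delta)=\frac{c_0\,\delta}{\log(e/\delta)}.
\]
For every clipped log-concave distribution and all $\delta$-separated sets, and more generally for every $\delta$-configuration,
\begin{equation}
\sum_{n=1}^Np_n^{1-\tau}\le4.
\label{eq:mass}
\end{equation}
In particular, if $p_1\ge p_2\ge\cdots$, then $p_n\le16\,n^{-1-\tau}$.
\end{theorem}

The step in \eqref{eq:step} enlarges the sets while keeping them disjoint, provided we discard the points at which many tests are close to zero.
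The discarded points lie in thin slabs.
Since conditioning on a slab gives another configuration, we can bound their contribution by half of the best constant in \eqref{eq:mass}, and then solve for that constant.

The exponent cannot be improved beyond order $\delta$, even for the most common policies.

\begin{lemma}
\label{lem:sharp}
Fix $0<\delta\le1/16$.
The sum $\sum_{n\ge1}p_n^{1-12\delta}$ is unbounded over all dimensions, clipped isotropic Gaussians, and $\delta$-separated sets.
\end{lemma}

\subsection{Extensions}

Both theorems hold if clipping is replaced by $a_i=\phi_i(u_i)$, where each $\phi_i:\R\to[-1,1]$ is nondecreasing and left-continuous.
Indeed, $\{u:\phi_i(u_i)>b\}$ is an open half-space, the whole space, or empty.
It is therefore the set on which some affine test is positive, and \eqref{eq:cut} holds with these tests.
This covers tanh squashing, coordinatewise discretization, and Gaussian copulas with arbitrary marginals on $[-1,1]$.

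Theorem~\ref{thm:mass} also passes to mixtures.
Suppose $\bar\pi$ mixes $K$ of these distributions with weights $w_1,\dots,w_K$.
Subadditivity and concavity of $x\mapsto x^{1-\tau}$ give
\begin{equation}
\sum_{n=1}^Np_n^{1-\tau}\le4\sum_{k=1}^Kw_k^{1-\tau}\le4K^\tau.
\label{eq:mixture}
\end{equation}

\subsection{Unimodal distributions}

We now ask how much of log-concavity is needed.
For $\nu\ge0$, let $\mathcal F_\nu$ be the class of probability densities on $\R^d$ of the form
\[
f=V^{-(d+\nu)},\qquad V:\R^d\to(0,\infty]\text{ convex}.
\]
These are the densities of the convex measures of \citet{Borell1975}.
All of them are unimodal, in the sense that their superlevel sets are convex.
The classes grow as $\nu$ decreases, and $\mathcal F_\nu$ contains the log-concave densities as well as the multivariate Student distributions with $\nu>0$ degrees of freedom.

\begin{theorem}
\label{thm:threshold}
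Consider clipped distributions whose underlying density belongs to $\mathcal F_\nu$.
\begin{itemize}
\item[(a)] If $\nu\ge1$, Theorems~\ref{thm:count} and~\ref{thm:mass} hold with the same constants.
\item[(b)] If $0<\nu<1$, all $\delta$-separated sets satisfy $\sum_{n\ge1}p_n^{1-\tau}\le C\nu^{-\tau}$.
\item[(c)] If $\nu=0$, every distribution on the corners is a total variation limit of such clipped distributions.
\end{itemize}
\end{theorem}

Thus, Cauchy noise ($\nu=1$) has the same maximal number of modes as Gaussian noise.
A bound that is uniform in the dimension holds for each $\nu>0$ and fails at $\nu=0$.

\section{Applications}

In this section, $\bar\pi$ is a mixture of $K$ clipped or squashed log-concave distributions, and $A_1,\dots,A_N$ are $\delta$-separated.
For fixed $\delta<1/2$, the number $N$ can be exponential in $d$, by the Gilbert--Varshamov bound for binary codes.

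\subsection{Imitation problems}

Suppose an expert policy $\pi^*$ gives mass $1/N$ to each of $A_1,\dots,A_N$.
From $\min(p,1/N)\le p^{1-\tau}N^{-\tau}$ and \eqref{eq:mixture},
\[
\mathrm{TV}(\bar\pi,\pi^*)\ge1-\sum_{n=1}^N\min(p_n,1/N)\ge1-4(K/N)^\tau.
\]
Reaching total variation distance $1/2$ therefore requires $K\ge8^{-1/\tau}N$ components.

The conclusion survives if approximate agreement of actions is enough.
The $\delta/4$-neighborhoods of the sets are $\delta/2$-separated, so every coupling of $a\sim\bar\pi$ and $a^*\sim\pi^*$ satisfies
\[
\Pr[\rho(a,a^*)<\delta/4]\le4(K/N)^{\tau(\delta/2)}.
\]

\subsection{Regularized bandit problems}

Let $r$ be a bounded reward on $\U$ and $\pi_0$ a reference policy.
The objective $\E_\pi[r]-\KL(\pi\|\pi_0)$ is maximized by $\pi^*\propto e^r\pi_0$, and the suboptimality of $\pi$ is $\KL(\pi\|\pi^*)$.
Suppose $\pi^*(A_n)\le1/N$ for $0\le n\le N$.
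The data processing inequality, Jensen's inequality, and \eqref{eq:mixture} yield
\[
\KL(\bar\pi\|\pi^*)\ge\sum_{n=0}^Np_n\log(Np_n)
\ge\log N-\frac1\tau\log\sum_{n=0}^Np_n^{1-\tau}
\ge\log\frac NK-\frac{\log5}\tau.
\]

For example, let $\pi_0$ be the clipped standard Gaussian and let each $A_n$ be one corner.
Let $r$ be a sufficiently large constant on these corners and zero elsewhere.
The assumption holds, and each rewarded corner has $\pi^*$-mass at least $1/(N+1)$.
Mixing $K\le N$ of these corners uniformly has suboptimality at most $\log((N+1)/K)$.
Hence, arbitrary clipped log-concave components improve on deterministic components by only $O(1/\tau)$, while the suboptimality can be linear in $d$.

\section{Related Work}

\citet{Eisenach2019} generalized CAPG to other transformations of actions and quantified its variance reduction.
Beta policies \citep{Chou2017} and Bernoulli policies \citep{Seyde2021} are alternatives to clipping.
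Recent work compares mixture and Gaussian policies under entropy regularization \citep{He2026} and studies multimodality in behavioral cloning \citep{Mazza2026}.
We know of no earlier dimension-free bound on the number of separated modes of a clipped distribution.

The closest quantitative results concern Lipschitz images of a Gaussian.
\citet{Salmona2022} bounded their distance from multimodal targets using Gaussian isoperimetry.
\citet{Tanielian2020} showed that the total mass on $N$ balanced modes decays at least like $\exp(-c\epsilon\sqrt{\log N})$, where $\epsilon$ is the Euclidean separation divided by the Lipschitz constant, and \citet{Issenhuth2023} refined this analysis.
Those results allow general maps, but they give nothing as the Lipschitz constant grows.
For coordinatewise monotone maps, ours have no such constant, allow any log-concave input, and decay polynomially in $N$.

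The supports and modes of one-layer networks have been studied combinatorially by \citet{Giusti2014} and \citet{Montufar2015}.
\citet{Lovett2012} and \citet{Beck2012} proved that bounded-depth Boolean circuits cannot sample good codes, by playing expansion of the input against stability of the output.
We follow that general plan for a different model.
Theorem~\ref{thm:count} has the form of a junta theorem \citep{Friedgut1998}, with an exact number of coordinates and no product structure.

Several of our tools come from earlier work.
Deriving isoperimetry from \eqref{eq:bm} by interpolating toward a typical set is an argument of \citet{Bobkov1999}.
For Gaussians, an estimate like \eqref{eq:two} is used by \citet{Becchetti2026} to control simultaneous crossings of hyperplanes.
Lemma~\ref{lem:sharp} uses random ball carving \citep{Calinescu2005}.
The lifting in Theorem~\ref{thm:threshold} is related to the convex bodies that \citet{Ball1988} and \citet{Bobkov2010} associate with measures, and the variance bound in part (b) is of the type proved by \citet{Bobkov2011}.

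\section{Discussion}

Clipping a log-concave distribution can produce $2^{\lfloor1/\delta\rfloor}$ modes at mutual distance $\delta$, whereas truncating it produces one.
A Gaussian with blocks of identical coordinates already reaches this number.
Neither a higher dimension nor a different log-concave shape raises it, although more general unimodal shapes remove the limit altogether.

We have not determined whether the factor $\log(e/\delta)$ in Theorem~\ref{thm:mass} is necessary, and we have not optimized the exponent $1/5$ in Theorem~\ref{thm:count}.
Our results allow the distribution to depend arbitrarily on the state.
They do not cover policies that mix the coordinates of the noise through further nonlinear layers, such as diffusion policies.

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:shallow}}]
For a corner $v$, put $\kappa_v=d(1-\min q/q(v))\in[0,1]$.
On the closed orthant containing $v$, define
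\[
V(u)=\sum_i|u_i|-\kappa_v\min_i|u_i|.
\]
The definitions agree where orthants meet.
The function $V$ is continuous, and it is convex on each orthant.
Near a point at which only coordinate $i$ vanishes, $V$ is a linear function plus $(1-\kappa)\max(u_i,0)+(1-\kappa')\max(-u_i,0)$ with $\kappa,\kappa'\le1$, so it is convex there as well.
Hence $V$ is convex along every segment on which no two coordinates vanish simultaneously.
Such segments are dense, so $V$ is convex.

The minimum of $d$ independent standard exponential variables is exponential with rate $d$.
The integral of $e^{-V}$ over the orthant of $v$ is therefore $d/(d-\kappa_v)=q(v)/\min q$.
If $u$ has density proportional to $e^{-V}$, its sign vector has law $q$.
Finally, $\clip(\sigma u)$ equals this sign vector with probability tending to one as $\sigma\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:slab}}]
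Let $W$ be log-concave in $\R$ or $\R^2$ with $\E[WW^\top]=I$.
We first show that, on the ball $|w|\le1/4$, its law has a density bounded by an absolute constant.
Write $z=\E W$, $\Sigma=I-zz^\top$, and $\sigma^2=\det\Sigma=1-|z|^2$.
If $\sigma=0$, then $|z|=1$ and $\langle z,W\rangle=1$ almost surely, so the ball has no mass.
Otherwise, \eqref{eq:envelope} bounds the density by
\[
C\sigma^{-1}\exp\big(-c|\Sigma^{-1/2}(w-z)|\big).
\]
If $|z|\le1/2$, this is at most $2C$.
If $|z|>1/2$, the component of $w-z$ along $z$ has length at least $1/4$ on the ball.
The density there is then at most $C\sigma^{-1}e^{-c/(4\sigma)}$, which is bounded uniformly in $\sigma$.

Taking $W=\ell$ proves \eqref{eq:one} for $s\le1/4$, and larger $s$ are trivial.
The mean and standard deviation of $\ell$ are at most one in absolute value, so \eqref{eq:tail} follows from \eqref{eq:envelope}.

For \eqref{eq:two}, write $\ell'=\alpha\ell+\beta\ell''$, where $\ell''$ is affine, has unit norm, and is orthogonal to $\ell$, and $\beta>0$.
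Then
\[
\beta^2=1-\alpha^2\ge1-|\alpha|=D(\ell,\ell')^2/2\ge\theta^2/2.
\]
If $s\ge\beta/12$, the claim follows from \eqref{eq:one} and $s\le12s^2/\beta$.
Otherwise, take $W=(\ell,\ell'')$.
The parallelogram $\{|w_1|\le s,\ |\alpha w_1+\beta w_2|\le s\}$ has area $4s^2/\beta$, and its points satisfy $|w|\le3s/\beta\le1/4$.
The density bound completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:count}}]
We work with a $\delta$-configuration whose tests have unit norm.
Put $\eta=(\varepsilon/(\gamma\delta)^3)^{1/5}$.
We may assume $\eta<1$.
Set
\[
w=\frac1{m+1},\qquad\theta=\eta^2\gamma\delta^2,\qquad R=(\eta\gamma)^{-1/2},\qquad t=\eta^4\gamma^3\delta^3.
\]
Thus $\delta=w+\gamma$ and $\varepsilon=\eta t$.
Since $\gamma\le1/2$, we have $t\le1/8$.

\medskip\noindent\emph{Step 1: grouping the tests.}
Start with $B_0=\Omega$.
As long as some test $g$ of the family satisfies
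\[
\lambda\{\omega\in B_0:D(\ell_\omega,g)\le\theta\}>w,
\]
remove this set from $B_0$.
Denote the removed sets by $B_1,\dots,B_J$ and the corresponding tests by $g_1,\dots,g_J$.
The sets are disjoint and $(m+1)w=1$, so $J\le m$.
At termination,
\begin{equation}
\lambda\{\omega'\in B_0:D(\ell_{\omega'},\ell_\omega)\le\theta\}\le w\qquad\text{for all }\omega\in\Omega.
\label{eq:light}
\end{equation}
We take $T(x)=(\I_{g_j(x)>0})_{j\le J}$.

\medskip\noindent\emph{Step 2: convex cells on which the groups are nearly constant.}
For $j\ge1$ and $\omega\in B_j$, choose $\sigma_\omega\in\{-1,1\}$ measurably with $\|\sigma_\omega\ell_\omega-g_j\|\le\theta$.
The function
\[
e_j(x)=\frac1{\lambda(B_j)}\int_{B_j}|\sigma_\omega\ell_\omega(x)-g_j(x)|\,d\lambda(\omega)
\]
is convex, and $\int e_j\,d\mu\le\theta$.
For $v\in\{-1,1\}^J$, define the cell
\[
Q_v=\{x:v_jg_j(x)>4e_j(x)/\gamma\text{ for all }1\le j\le J\}.
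\]
When $J=0$, the only cell is the whole space.
The cells are convex, and $T$ takes a different constant value on each of them.
A point outside all cells has, for some $j$, either $|g_j|\le\eta\delta$ or $e_j\ge\eta\gamma\delta/4$.
By \eqref{eq:one}, Markov's inequality, and $J\le1/\delta$,
\begin{equation}
1-\sum_v\mu(Q_v)\le J\Big(C_0\eta\delta+\frac{4\theta}{\eta\gamma\delta}\Big)\le(C_0+4)\eta.
\label{eq:outside}
\end{equation}

Let $x\in Q_v$ and $\omega\in B_j$.
If $v_j\sigma_\omega\ell_\omega(x)\le0$, then $|\sigma_\omega\ell_\omega(x)-g_j(x)|\ge|g_j(x)|$.
By Markov's inequality, this occurs for at most a fraction $e_j(x)/|g_j(x)|\le\gamma/4$ of $B_j$.
Consequently, for any two points in the same cell, the tests in $B_1\cup\dots\cup B_J$ that distinguish them have measure at most $\gamma/2$.

\medskip\noindent\emph{Step 3: the remaining tests.}
Put $I(x)=\{\omega\in B_0:|\ell_\omega(x)|\le2tR\}$, and define
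\[
E=\{x:\lambda(I(x))\ge w+\gamma/4\},\qquad
G=\big\{y:\lambda\{\omega:|\ell_\omega(y)|>R\}\le\gamma/4\big\}.
\]
The inequalities of Chebyshev and Markov give $\mu(G^c)\le4/(\gamma R^2)=4\eta$.
For $x\in E$, \eqref{eq:light} shows that the pairs $(\omega,\omega')\in I(x)^2$ with $D(\ell_\omega,\ell_{\omega'})>\theta$ have product measure at least
\[
\lambda(I(x))\big(\lambda(I(x))-w\big)\ge\gamma\delta/16.
\]
Integrating over $x$ and applying \eqref{eq:two} to each pair, we obtain
\begin{equation}
\mu(E)\le\frac{16}{\gamma\delta}\cdot\frac{C_0(2tR)^2}\theta=64C_0\eta t.
\label{eq:exceptional}
\end{equation}

Let $Q$ be a cell, $x\in Q\setminus E$, $y\in Q\cap G$, and $z=(1-t)x+ty\in Q$.
By \eqref{eq:step}, a test in $B_0$ distinguishes $x$ from $z$ only if it belongs to $I(x)$ or satisfies $|\ell_\omega(y)|>R$.
Together with Step 2, this gives
\begin{equation}
\rho_\lambda(x,z)<\frac\gamma2+\Big(w+\frac\gamma4\Big)+\frac\gamma4=\delta.
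\label{eq:short}
\end{equation}

\medskip\noindent\emph{Step 4: one set dominates each cell.}
Fix a cell $Q$ of positive mass, and let $\mu_Q=\mu(\cdot\mid Q)$, which is log-concave.
Rank $A_1,\dots,A_N$ by decreasing $\mu_Q$-mass.
Let $F$ send the value of $T$ on $Q$ to the index of the first set, and let $r_Q$ be the total $\mu_Q$-mass of the other $N-1$ sets.
Values of $F$ not specified in this way are arbitrary.

Let $A$ be the union of the sets of even rank, and put $\alpha=\mu_Q(A)$ and $\alpha'=\mu_Q(A\setminus E)$.
The ranking implies $r_Q\le2\alpha$ and $\alpha'\le\alpha\le1/2$.
By \eqref{eq:short}, the set
\[
(1-t)\big((A\cap Q)\setminus E\big)+t(G\cap Q)
\]
meets no set of odd rank, so it is contained in $A\cup A_0$.
If $\mu_Q(G)\ge3/4$, then \eqref{eq:bm} yields
\[
\alpha+\mu_Q(A_0)\ge(\alpha')^{1-t}(3/4)^t\ge\alpha'(3/2)^t\ge\alpha'(1+t/3).
\]
Using $\alpha'\ge\alpha-\mu_Q(E)$, we get $\alpha t/3\le\mu_Q(A_0)+2\mu_Q(E)$.
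If $\mu_Q(G)<3/4$, then $r_Q\le1\le4\mu_Q(G^c)$.
In either case,
\[
r_Q\le\frac{6\mu_Q(A_0)+12\mu_Q(E)}t+4\mu_Q(G^c).
\]
Multiply by $\mu(Q)$ and sum over the cells.
With \eqref{eq:outside}, \eqref{eq:exceptional}, and $p_0\le\eta t$, we conclude that
\[
\mu\{x:x\notin A_{F(T(x))}\}\le p_0+(C_0+4)\eta+\frac{6p_0+12\mu(E)}t+4\mu(G^c)\le C\eta.
\]
This is \eqref{eq:count}.
The statement about the heaviest sets follows because $F$ takes at most $2^m$ values.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mass}}]
Set
\[
s=\frac\delta{16C_0},\qquad R=C_0\log\frac{16C_0}\delta,\qquad c_0=\frac1{32C_0^2\log(16C_0)}.
\]
Since $\log(16C_0/\delta)\le\log(16C_0)\log(e/\delta)$, we have $2\tau R\le s$ and $(16/\delta)^\tau\le2$.
Fix $N$, and let $\Lambda$ be the supremum of $\sum_{n=1}^Np_n^{1-\tau}$ over all $\delta$-configurations with $N$ sets, in all dimensions.
It is finite because $\Lambda\le N$.

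Take one such configuration, normalize its tests, and define
\[
S_\omega=\{x:|\ell_\omega(x)|\le s\},\qquad
E=\big\{x:\lambda\{\omega:x\in S_\omega\}>\delta/4\big\},
\]
\[
G=\big\{y:\lambda\{\omega:|\ell_\omega(y)|>R\}\le\delta/8\big\}.
\]
Lemma~\ref{lem:slab} gives $\mu(S_\omega)\le\delta/16$ and $\mu(|\ell_\omega|>R)\le\delta/16$.
The latter implies $\mu(G)\ge1/2$ by Markov's inequality.

We first treat the parts of the sets outside $E$.
For $x\notin E$ and $y\in G$, \eqref{eq:step} gives
\[
\rho_\lambda\big(x,(1-\tau)x+\tau y\big)\le\delta/4+\delta/8<\delta/2.
\]
By the triangle inequality, the sets $(1-\tau)(A_n\setminus E)+\tau G$ are pairwise disjoint.
Their masses sum to at most one, so \eqref{eq:bm} implies
\begin{equation}
\sum_{n=1}^N\mu(A_n\setminus E)^{1-\tau}\le\mu(G)^{-\tau}\le2.
\label{eq:good}
\end{equation}

Next, put $A_n'=A_n\cap E$.
By the definition of $E$ and Fubini's theorem,
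\[
\mu(A_n')\le\frac4\delta\int\mu(A_n'\cap S_\omega)\,d\lambda
\le\frac4\delta\,\mu(A_n')^\tau\int\mu(A_n\cap S_\omega)^{1-\tau}\,d\lambda.
\]
Whenever $\mu(S_\omega)>0$, conditioning on the convex set $S_\omega$ gives a $\delta$-configuration with $N$ sets.
Hence $\sum_n\mu(A_n\cap S_\omega)^{1-\tau}\le\Lambda\,\mu(S_\omega)^{1-\tau}$ for every $\omega$.
Dividing the preceding display by $\mu(A_n')^\tau$ when this is positive, and summing over $n$, we find
\begin{equation}
\sum_{n=1}^N\mu(A_n')^{1-\tau}\le\frac4\delta\Big(\frac\delta{16}\Big)^{1-\tau}\Lambda\le\frac\Lambda2.
\label{eq:bad}
\end{equation}

Adding \eqref{eq:good} and \eqref{eq:bad} and using subadditivity gives $\sum_np_n^{1-\tau}\le2+\Lambda/2$.
Taking the supremum yields $\Lambda\le4$.
For decreasing masses, $np_n^{1-\tau}\le4$, and so $p_n\le(4/n)^{1/(1-\tau)}\le16n^{-1-\tau}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sharp}}]
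For fixed $d$, the clipped version of $\mathcal N(0,\sigma^2I)$ tends in total variation to the uniform distribution on the corners as $\sigma\to\infty$.
It suffices to treat this limit.
Let $B(v,r)$ be the set of corners at distance at most $r$ from a corner $v$, and let $\beta(r)$ be its mass.
List the corners in a uniformly random order $v_1,v_2,\dots$, and put
\[
A_n=B(v_n,1/4-\delta)\setminus\bigcup_{j<n}B(v_j,1/4).
\]
These sets are $\delta$-separated by the triangle inequality, and $p_n\le\beta(1/4)$.
A corner $a$ is covered exactly when the first listed point of $B(a,1/4)$ lies in $B(a,1/4-\delta)$.
Thus some order has $\sum_{n\ge1}p_n\ge\beta(1/4-\delta)/\beta(1/4)$, and for that order
\[
\sum_{n\ge1}p_n^{1-12\delta}\ge\beta(1/4)^{-12\delta}\,\frac{\beta(1/4-\delta)}{\beta(1/4)}.
\]
For $0<r<1/2$, we have $d^{-1}\log\beta(r)\to h(r)-\log2$, where $h$ is the binary entropy.
Now $\log2-h(1/4)>0.13$, while concavity gives
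\[
h(1/4)-h(1/4-\delta)\le\delta h'(3/16)=\delta\log(13/3)<1.47\,\delta.
\]
Because $12\cdot0.13>1.47$, the lower bound grows exponentially in $d$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:threshold}}]
For $\nu>0$, let $(Y,W)$ have density $w^{\nu-1}H(y,w)$ on $\R^d\times(0,\infty)$, where
\[
H(y,w)=\frac{\exp(-wV(y/w))}{\Gamma(d+\nu)}.
\]
Substituting $y=wu$ and integrating over $w$ shows that this is a probability density and that $Y/W$ has density $V^{-(d+\nu)}$.
The perspective $wV(y/w)$ is convex, so $H$ is log-concave.
For $w>0$, the condition $y_i/w>b$ is equivalent to $y_i-bw>0$.
By \eqref{eq:cut}, the sets $\{(y,w):w>0,\ \clip(y/w)\in A_n\}$ are $\delta$-separated with respect to these linear tests.

\medskip\noindent\emph{Part (a).}
If $\nu\ge1$, then $(Y,W)$ is log-concave.
We have a $\delta$-configuration, and both theorems apply.

\medskip\noindent\emph{Part (b).}
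We first bound the variance of $\log W$.
The density of $W$ is $f(w)=w^{\nu-1}\varphi(w)$, where $\varphi(w)=\int H(y,w)\,dy$ is positive, finite, and log-concave.
Integrability of $f$ implies that $\log\varphi$ has a negative supergradient somewhere.
Thus $\varphi$ is bounded by a decaying exponential, and $\log W$ has finite variance.

Let $g$ be the gamma density with shape $\nu$ whose scale is chosen so that $\int(f-g)\log w\,dw=0$.
As $\log(f/g)$ is concave, $\{f>g\}$ is an interval.
Suppose $f\ne g$, and call the endpoints $w_1<w_2$.
At least one endpoint $w_*$ lies in $(0,\infty)$, because $\int(f-g)=0$.
If the other did not, $(f-g)\log(w/w_*)$ would have constant sign and nonzero integral, contrary to the choice of $g$.
So both endpoints lie in $(0,\infty)$, and
\[
(f-g)\log(w/w_1)\log(w/w_2)\le0\qquad\text{for all }w>0.
\]
Integrating shows that the variance of $\log W$ is at most its value under $g$, which is also true if $f=g$.
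Therefore,
\[
\V[\log W]\le\sum_{k\ge0}(\nu+k)^{-2}\le3/\nu^2.
\]

For $j\in\mathbb Z$, put $\alpha_j=\Pr[e^j\le W<e^{j+1}]$.
On this event, $w^{\nu-1}$ varies by a factor of at most $e$.
The conditional law of $(Y,W)$ is thus at most $e$ times the log-concave probability measure with density proportional to $H\I_{e^j\le w<e^{j+1}}$.
Theorem~\ref{thm:mass} and subadditivity give
\[
\sum_{n\ge1}p_n^{1-\tau}\le4e\sum_j\alpha_j^{1-\tau}.
\]
Let $\beta_j=1+\nu^2(j-\E\log W)^2$.
The variance bound gives $\sum_j\alpha_j\beta_j\le9$, and comparison with an integral gives $\sum_j\beta_j^{-1}\le1+\pi/\nu\le5/\nu$.
Since $\tau\le1/2$, H\"older's inequality yields
\[
\sum_j\alpha_j^{1-\tau}\le\Big(\sum_j\alpha_j\beta_j\Big)^{1-\tau}\Big(\sum_j\beta_j^{-(1-\tau)/\tau}\Big)^\tau\le9(5/\nu)^\tau.
\]

\medskip\noindent\emph{Part (c).}
Let the target assign masses $q_1,\dots,q_M>0$ to distinct corners $v_1,\dots,v_M$, and let $O_j$ be the open orthant of $v_j$.
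Fix $0<\varepsilon<1$.
Choose boxes $P_j$ with the origin in their interiors and $\vol(P_j\cap O_j)\ge(1-\varepsilon)\vol(P_j)$.
Dilate them so that $P_1\supset\dots\supset P_M$.
Their gauges $h_j(u)=\inf\{r>0:u\in rP_j\}$ are convex and satisfy $h_1\le\dots\le h_M$.
Put $s_1=0$ and $s_{j+1}=s_j+q_j/\vol(P_j)$.
For $L>0$, define the convex function
\[
V_L(u)=
\begin{cases}
\max\big\{1,\ \max_{j\le M}\big(h_j(u)-e^{Ls_j}\big)\big\}&\text{if }|u|\le e^{Ls_{M+1}},\\
\infty&\text{otherwise}.
\end{cases}
\]
After normalization, $V_L^{-d}$ belongs to $\mathcal F_0$.

The integral of $V_L^{-d}$ over the unit ball is bounded uniformly in $L$.
Outside that ball, write $u=e^{Ls}\xi$ with $s>0$ and $|\xi|=1$, so that
\[
L^{-1}V_L(u)^{-d}\,du=\big(e^{-Ls}V_L(e^{Ls}\xi)\big)^{-d}\,ds\,d\xi.
\]
For $s_j<s<s_{j+1}$, the integrand on the right tends to $h_j(\xi)^{-d}$ as $L\to\infty$.
It is bounded by $2^dh_1(\xi)^{-d}$, because $V_L\ge\max(1,h_1-1)\ge h_1/2$.
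For any open cone $O$, polar integration gives $\int_{\xi\in O}h_j(\xi)^{-d}\,d\xi=d\,\vol(P_j\cap O)$.
Dominated convergence therefore shows that
\[
L^{-1}\int V_L^{-d}\,du\longrightarrow d\sum_j(s_{j+1}-s_j)\vol(P_j)=d.
\]
For $s>0$ and $\xi\in O_j$, we have $\clip(e^{Ls}\xi)=v_j$ for all large $L$.
Keeping only the range $s_j<s<s_{j+1}$ gives
\[
\liminf_{L\to\infty}L^{-1}\int_{\clip(u)=v_j}V_L^{-d}\,du\ge d(s_{j+1}-s_j)\vol(P_j\cap O_j)\ge d(1-\varepsilon)q_j.
\]
The clipped distribution is thus within $\varepsilon+o(1)$ of the target in total variation, and $\varepsilon$ was arbitrary.
\end{proof}

\end{document}
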